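\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xs}{\underline{x}}
\newcommand{\zs}{\underline{z}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\fg}{\mathsf{g}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\RR}{\mathcal{Y}^*}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NP}{\ensuremath{\mathbb{NP}}}

\title{Hardness of Inference in Commutative Semirings\\ without Isolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
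This paper gives a short, self-contained proof of the theorem of Ravanbakhsh and Greiner that, for every nontrivial commutative semiring, inference in graphical models is \NP-hard under randomized reduction. Their proof rests on the isolation theorem of Valiant and Vazirani. We instead attach a chain of small tables, filled by coin flips, to the factor-graph of a formula, and sum out the variables along the chain. The analysis comes down to one observation: if $a$ is nonzero, then $s$ and $a\oplus s$ cannot both be zero. The reduction is the same for all semirings, has one-sided error, and succeeds with probability above $1/4$, where the original guarantees $\Omega(1/n)$ for a formula with $n$ variables.
\end{abstract}

\section{Introduction}
Computing a partition function, finding a most probable configuration and deciding a set of constraints are all ways of evaluating a sum of products. They differ in the commutative semiring that supplies the two operations, and on loop-free graphs a single algorithm handles them all \citep{aji}. The main hardness theorem of \citet[section 4]{rg} is the counterpart of this fact for general graphs: no nontrivial choice of semiring makes inference easy, unless \NP\ has efficient randomized algorithms. \citet{eiter} later made a systematic study of how the complexity of such problems depends on the semiring.

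The obstacle to a theorem of this generality is cancellation. The satisfying assignments of a formula may sum to zero, in which case it looks like an unsatisfiable one. Complexity theory offers two remedies. The first is \emph{isolation}, which randomly discards all solutions but one, using hashing \citep{vv} or random weights \citep{mvv}. Ravanbakhsh and Greiner take this route, and cite the theorem of Valiant and Vazirani for all of its probabilistic content. Written out in its standard form, that argument guesses the number of solutions up to a constant factor, constructs a pairwise independent family of hash functions, bounds the probability that exactly one solution survives, and rewrites the hash constraints as local factors. The second remedy is specific to counting modulo two, where it is enough to leave an odd number of solutions \citep{nrs,gupta}. A particularly short reduction of this kind is due to \citet{mr}; its analysis uses Weil's bound on character sums.

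A separate line of work asks how to test whether a large array is zero by looking at random linear combinations of its entries. Our ingredients come from there. That a random subsum of a nonzero vector is likely to be nonzero is the idea of \citet{freivalds}, and \citet{razborov} and \citet{smolensky} use several independent subsums to make failure rare. Following a nonzero object through one variable at a time is the pattern of the Schwartz--Zippel lemma \citep{schwartz,zippel}. A chain of random tables is known in numerical linear algebra as a random tensor train, where it serves to preserve the norms of real tensors \citep{rr}; related devices are the recursive sketches of \citet{ahle} and the evaluation of polynomials at random matrices by \citet{bw}.

This paper shows that such a chain, with entries zero and one, is by itself a reduction from satisfiability to inference in every nontrivial semiring. To our knowledge this use of it is new. It replaces all four steps of the isolation argument: the number of solutions plays no role, no two solutions are ever compared, and the random object is a factor-graph to begin with. The only outside result we use is the \NP-completeness of 3-SAT. Section~\textbf{\ref{sec:inference}} fixes the definitions. Section~\textbf{\ref{sec:hardness}} proves the theorem, and then discusses the form of the hard instances and the limits of the method.

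\section{Inference in a semiring}\label{sec:inference}
We follow the terminology of \citet{rg}, writing $\zero$ and $\one$ for the two identity elements.

\begin{definition}
A \textbf{commutative semiring} $\mathscr{S}=(\RR,\oplus,\otimes)$ is a set with two associative and commutative operations, whose identities are $\zero$ and $\one$ respectively, such that
\[
a\otimes\zero=\zero \qquad\text{and}\qquad a\otimes(b\oplus c)=(a\otimes b)\oplus(a\otimes c)\qquad \forall a,b,c\in\RR .
\]
It is \textbf{nontrivial} if $\zero\neq\one$.\footnote{The original theorem assumes this tacitly, and it cannot be dropped: if $\zero=\one$ then $a=a\otimes\one=a\otimes\zero=\zero$ for every $a$, and there is nothing to compute.}
\end{definition}

\begin{definition}
A \textbf{factor-graph} over $\mathscr{S}$ consists of variables $\xs=(x_1,\ldots,x_N)$ with finite domains and $\mathrm{Poly}(N)$ factors. Each factor $\ff_\II(\xs_\II)$ is a table of $\mathrm{Poly}(N)$ elements of $\RR$, indexed by the assignments to a subset $\II$ of the variables. A \textbf{constraint} is a factor with all entries in $\{\zero,\one\}$. The \textbf{integral} of the factor-graph is
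\[
\qq(\emptyset)\;=\;\bigoplus_{\xs}\;\bigotimes_{\II}\ff_\II(\xs_\II).
\]
\end{definition}

Inference asks for the integral, or more generally for a marginal, and its decision version asks whether $\qq(\emptyset)=q$ for a given $q\in\RR$. We prove hardness already for $q=\zero$.

\begin{definition}\label{def:reduction}
A \textbf{randomized reduction} from 3-SAT to inference in $\mathscr{S}$, with \textbf{success probability} $p$, is a randomized polynomial-time algorithm that turns a 3-CNF formula $\varphi$ into a factor-graph over $\mathscr{S}$ such that
\begin{itemize}
\item if $\varphi$ is unsatisfiable, then $\qq(\emptyset)=\zero$ always;
\item if $\varphi$ is satisfiable, then $\qq(\emptyset)\neq\zero$ with probability at least $p$.
\end{itemize}
\end{definition}

Hardness under randomized reduction, in the sense of \citet{vv} that the original proof uses, requires $p$ to be at least inverse polynomial. By repetition, a polynomial-time inference algorithm would then give $\mathbb{RP}=\NP$.

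\begin{example}\label{ex:clauses}
Given $\varphi$, take one constraint per clause, equal to $\one$ where the clause holds and to $\zero$ where it fails. The product $\ff(\xs)$ of these constraints is $\one$ on the solutions of $\varphi$ and $\zero$ elsewhere, so the integral is a sum of one copy of $\one$ per solution. For the sum-product, min-sum and or-and semirings this is already a reduction. For the xor-and semiring it fails on every formula with a positive even number of solutions.
\end{example}

\section{Hardness from a random chain}\label{sec:hardness}
Call a uniformly random element of $\{\zero,\one\}$ a \textbf{coin}. The following claim is Freivalds' observation, stated so as to show that it needs no subtraction.

\begin{claim}\label{cl:subsum}
If $a_1,\ldots,a_k\in\RR$ are not all $\zero$ and $r_1,\ldots,r_k$ are independent coins, then $\bigoplus_j (r_j\otimes a_j)=\zero$ with probability at most $1/2$.
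\end{claim}
\begin{proof}
Say $a_1\neq\zero$. Fix $r_2,\ldots,r_k$ and let $s=\bigoplus_{j>1}(r_j\otimes a_j)$. The two values of $r_1$ give the sums $s$ and $a_1\oplus s$. If the first is $\zero$, the second is $a_1\neq\zero$.
\end{proof}

Multiplying each $\ff(\xs)$ by its own coin would therefore repair example~\textbf{\ref{ex:clauses}}, but this takes a table with $2^n$ entries. Instead we apply the claim to one variable at a time, and keep several independent subsums at each step.

\begin{theorem}\label{th:main}
For every nontrivial commutative semiring $\mathscr{S}$, there is a randomized reduction from 3-SAT to inference in $\mathscr{S}$ that has success probability $1/4$ and uses only constraints. In particular, inference in $\mathscr{S}$ is \NP-hard under randomized polynomial-time reduction.
\end{theorem}
\begin{proof}
Let $\varphi$ have variables $x_1,\ldots,x_n$, and let $d=\lceil\log_2 2n\rceil$. Start with the clause constraints of example~\textbf{\ref{ex:clauses}}, whose product is $\ff(\xs)$. Add variables $y_0,\ldots,y_{n-1}$ with $d$ values each, and a variable $y_n$ with a single value. For $i=1,\ldots,n$ add a constraint
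\[
\fg_i(y_{i-1},x_i,y_i),
\]
filling every entry of every one of these tables with an independent coin. Each table has at most $2d^2$ entries, so this takes polynomial time. If $\varphi$ is unsatisfiable, then $\ff$ is $\zero$ everywhere and $\qq(\emptyset)=\zero$.

Suppose $\varphi$ is satisfiable. For the analysis, write $\xs_{>i}=(x_{i+1},\ldots,x_n)$ and sum out the pairs $(y_0,x_1),\ldots,(y_{n-1},x_n)$ in turn. That is, let $\qq_0(y_0,\xs)=\ff(\xs)$ and
\begin{align}\label{eq:step}
\qq_i(y_i,\xs_{>i})\;=\;\bigoplus_{y_{i-1},\,x_i}\fg_i(y_{i-1},x_i,y_i)\otimes\qq_{i-1}(y_{i-1},x_i,\xs_{>i}).
\end{align}
Neither $y_{i-1}$ nor $x_i$ occurs in $\fg_{i+1},\ldots,\fg_n$, so by the distributive law the single entry of $\qq_n$ is the integral $\qq(\emptyset)$.

Call a table \emph{nonzero} if some entry differs from $\zero$. The table $\qq_0$ is nonzero. Now fix $\fg_1,\ldots,\fg_{i-1}$, which determine $\qq_{i-1}$, and suppose that $\qq_{i-1}$ has a nonzero entry, say with $\xs_{>i}=\zs$. For each value of $y_i$, eq~(\textbf{\ref{eq:step}}) expresses $\qq_i(y_i,\zs)$ as a random subsum of the elements $\qq_{i-1}(\cdot,\cdot,\zs)$, so by claim~\textbf{\ref{cl:subsum}} it is $\zero$ with probability at most $1/2$. Different values of $y_i$ use disjoint sets of coins. Hence $\qq_i$ is nonzero with conditional probability at least $1-2^{-d}$ if $i<n$, and at least $1/2$ if $i=n$. Multiplying these bounds and using $2^d\geq 2n$,
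\begin{align}\label{eq:bound}
\Pr[\qq(\emptyset)\neq\zero]\;\geq\;\frac12\,\bigl(1-2^{-d}\bigr)^{n-1}\;\geq\;\frac12\Bigl(1-\frac{n-1}{2n}\Bigr)\;>\;\frac14,
\end{align}
as definition~\textbf{\ref{def:reduction}} requires.
\end{proof}

\begin{remark}
The reduction does no arithmetic in $\mathscr{S}$; it only writes down the symbols $\zero$ and $\one$. Moreover, the analysis distributes only $\zero$ and $\one$ over sums, and for these two multipliers the distributive law follows from their being annihilator and identity. Thus, like the original proof, ours needs only the two commutative monoids and the annihilation rule.
\end{remark}

\subsection{Binary variables and clauses}
The instances of \citet{rg} have binary variables, and their factors are clauses. The theorem does not demand this form, but a standard rewriting \citep{tseitin} provides it.

\begin{proposition}\label{th:clauses}
Theorem~\textbf{\ref{th:main}} remains true when all variables must be binary and every factor must be a clause with at most three literals.
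\end{proposition}
\begin{proof}
The integral of a factor-graph of constraints is a sum of one copy of $\one$ for each assignment that satisfies them all. Any rewriting that preserves the number of such assignments therefore preserves the integral.

Run the reduction with $d$ rounded up to a power of two, which keeps eq~(\textbf{\ref{eq:bound}}) valid. Write each of $y_0,\ldots,y_{n-1}$ as $\log_2 d$ bits and drop the constant $y_n$. Replace $\fg_i$ by one clause for each of its $\zero$ entries, forbidding exactly that assignment to its variables. Finally, as long as some clause $\ell_1\vee\ell_2\vee C$ has more than three literals, introduce a new bit $u$ and replace the clause by
\[
(u\vee C),\qquad(\neg u\vee\ell_1\vee\ell_2),\qquad(u\vee\neg\ell_1),\qquad(u\vee\neg\ell_2).
\]
The last three force $u=\ell_1\vee\ell_2$, so the old and new solutions are in bijection. Each replacement shortens a long clause by one literal, so the process takes polynomial time.
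\end{proof}

\begin{example}
The random formula of proposition~\textbf{\ref{th:clauses}} does not depend on the semiring. Taking $\mathscr{S}$ to be the integers modulo any $m\geq2$, we see that for satisfiable $\varphi$ its number of solutions is not a multiple of $m$ with probability above $1/4$. The case $m=2$ is the hardness of parity-SAT \citep{vv}.
\end{example}

\subsection{The limits of the random chain}
It is natural to ask whether the variables $y_i$ could be dropped, or given a bounded number of values. The next example shows that this construction does not allow it.

\begin{example}
Take the xor-and semiring, any $d\geq 1$, and a formula with a single solution $\zs$. Then $\qq_i(y_i,\xs_{>i})=\zero$ unless $\xs_{>i}=\zs_{>i}$, and claim~\textbf{\ref{cl:subsum}} holds with equality. The probability of success is therefore exactly $\frac12(1-2^{-d})^{n-1}$, which is exponentially small for every fixed $d$. For $d=1$ the chain is a product of unary factors and the probability is $2^{-n}$. \citet{msw} establish a similar exponential loss for testing real tensors against product vectors over a small alphabet.
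\end{example}

The chain also does not isolate a solution. The original proof shows in passing that inference stays hard under the promise that at most one assignment satisfies the constraints. That statement is the theorem of Valiant and Vazirani itself, and we neither use nor reprove it. Finally, randomness is unnecessary when no nonempty sum of ones equals $\zero$, by example~\textbf{\ref{ex:clauses}}. A deterministic reduction for the xor-and semiring, however, would show $\NP\subseteq\oplus\mathbb{P}$, which to our knowledge is open.

\section*{Conclusion}
This paper answers two questions about the hardness theorem of Ravanbakhsh and Greiner. (\textbf{I})~\emph{``What does the proof need?''} It needs to prevent a sum from cancelling, which is easier than reducing the sum to one term. A chain of random tables does this, and variable elimination together with a fact about one coin proves that it does. (\textbf{II})~\emph{``Is the theorem weakened?''} It holds for the same semirings, under the same kind of reduction, and for clauses over binary variables, while the guaranteed success probability of a single query rises from $\Omega(1/n)$ to $1/4$.

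\end{document}
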